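# When White Noise Gives the Exact Minimax Risk of Density Estimation: A Lindeberg–Feller Criterion

Claude

*Autonomous unpublished manuscript*

Chentsov ⁽¹⁾ showed that the minimax risk of estimating a density from a class $\Pi$ is fixed, up to a bounded factor, by the position of $\Pi$ in a Hilbert space. He required the Kolmogorov widths of $\Pi$ and the radii of its inscribed balls to have the same order, and the weighted densities to lie between two positive constants. These requirements were relaxed in ⁽²⁻⁴⁾. Shrotriya and Neykov ⁽⁵⁾ obtain the order of the risk for every convex class that is bounded above and contains a density bounded away from zero. The bounded factor has been removed for special classes, such as ellipsoids ⁽⁶⁾. It also disappears when the sample is asymptotically equivalent to white noise in Le Cam's sense ⁽⁷⁻⁹⁾, which for Hölder classes on an interval requires smoothness above $1/2$ ⁽¹⁰⁾.

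In this paper we determine when the white noise risk gives the minimax risk with the factor $1+o(1)$. We consider convex classes whose risk decays regularly, for example as $N^{-\beta}$ with $0<\beta<1$. For such a class, a condition of Lindeberg's type is **necessary and sufficient** for the two risks to agree uniformly over subclasses, an arbitrarily small relative change of sample size being allowed. For the Kullback–Leibler loss the criterion needs no smoothness and no upper or lower bound on the densities. For Chentsov's weighted quadratic loss we prove it under his two bounds, and the sufficiency part extends to densities on the whole space.

Let $\mu$ be a $\sigma$-finite measure on $X$ with $L_2(\mu)$ separable, and let $\Pi$ be a **convex** set of probability densities. Let $\xi^N=(\xi_1,\dots,\xi_N)$ be independent observations with density $p\in\Pi$; fractional sample sizes are rounded down. An estimate $q$ is a nonnegative measurable function of $x$ and the observations. Put

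$$\psi(y,z)=y\ln\frac yz-y+z,\qquad \ell_\varepsilon(y,z)=\big(\psi(y,z)-\varepsilon y\big)_+,$$

and, for $S\subset\Pi$,

$$K_N(S)=\inf_q\sup_{p\in S}E\int\psi(p,q)\,d\mu,\qquad L_N(\varepsilon)=\inf_q\sup_{p\in\Pi}E\int\ell_\varepsilon(p,q)\,d\mu. \tag{1}$$

The first loss is the Kullback–Leibler divergence. For small errors it is half the mean square relative error, the metric singled out in ⁽¹⁾. The second loss ignores points where the relative error is below about $\sqrt{2\varepsilon}$.

In the white noise model one observes $Y_t=2t\sqrt p+\mathcal B_t$, where $\mathcal B$ is a cylindrical Brownian motion in $L_2(\mu)$. Thus the Fourier coefficients of $2\sqrt p$ are seen with independent normal errors of variance $1/t$. The quantity

$$V_t(S)=\inf_{s}\sup_{p\in S}2E\|s(Y_t)-\sqrt p\|^2_{L_2(\mu)} \tag{2}$$

depends only on the Hellinger distances between the members of $S$.

Write $K_N=K_N(\Pi)$ and $T_N=K_0+\dots+K_{N-1}$. Our regularity assumption is that, for some constant $B$,

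$$0<K_0<\infty,\qquad T_N\le BNK_N\quad(N\ge1). \tag{3}$$

It holds, for example, if $K_0<\infty$ and $K_N\asymp N^{-\beta}(\ln N)^{\beta'}$ with $0<\beta<1$. The Lindeberg condition is

$$L_N(\varepsilon)=o(K_N)\quad\text{for every }\varepsilon>0. \tag{4}$$

**Theorem 1a.** *If (3) and (4) hold, then for every $\eta>0$, uniformly over $S\subset\Pi$,*

$$K_{(1+\eta)N}(S)\le V_N(S)+o(K_N),\qquad V_{(1+\eta)N}(S)\le K_N(S)+o(K_N). \tag{5}$$

*Uniformly over convex $S\subset\Pi$ we have $K_N(S)=V_N(S)+o(K_N)$. In particular, $K_N(\Pi)/V_N(\Pi)\to1$.*

**Theorem 1b.** *If (3) holds, and (5) holds for every $\eta>0$ uniformly over finite $S\subset\Pi$, then (4) holds.*

The proofs pass through mutual information. Lindeberg's replacement method has been used to compare channels in this way in ⁽¹²,¹³⁾, and the auxiliary Gaussian observation used below is a standard device of that literature. The choice of a time at which further observations are almost independent comes from ⁽¹⁴,¹⁵⁾. The main new step is Lemma 3, which recovers (4) from the agreement of the two informations.

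We begin with some preliminaries. From (3), $K_{\theta N}=O(K_N)$ for each fixed $\theta>0$. Also $T_{2n}-T_n\ge nK_{2n}\ge T_{2n}/(2B)$. Hence

$$NK_N\ge cN^{c}\ \text{ for some }c>0,\qquad \lim_{\theta\to0}\limsup_{N\to\infty}\frac{T_{\theta N}}{NK_N}=0. \tag{6}$$

All priors below have finite support in $\Pi$, and all remainders are uniform over priors. Different observations are independent given $p$.

Each minimax risk that we use is the supremum of the corresponding Bayes risks. Indeed, the models are dominated by a probability measure $Q$. Estimates with values in a closed bounded convex subset of a Hilbert space $H$ form a weakly compact convex subset of $L_2(Q;H)$. The risks are convex, and lower semicontinuous by Fatou's lemma, so the minimax theorem applies. For the losses in (1) we use the variable $s=\sqrt q$, $\|s\|\le1$, in which they are convex. For $\ell_\varepsilon$ we need only the resulting upper bound on $L_N(\varepsilon)$.

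For a random variable $y\ge0$ put $\operatorname{Ent}y=E\psi(y,Ey)$. The Bayes risks corresponding to $K_n$ and $V_t$ are

$$b_n=E\int\operatorname{Ent}(p(x)\mid\xi^n)\,d\mu,\qquad v_t=2E\int\operatorname{Var}(\sqrt{p(x)}\mid Y_t)\,d\mu .$$

Both are nonincreasing, and

$$I(p;\xi^N)=\sum_{n<N}b_n,\qquad I(p;Y_t)=\int_0^tv_s\,ds. \tag{7}$$

The first identity is the chain rule. The second is the theorem of ⁽¹¹⁾ that the derivative of the information in a Gaussian channel, with respect to the signal-to-noise ratio, is half the minimum mean square error. Both identities also hold conditionally on other observations. Since $(\sqrt y-\sqrt z)^2\le\psi(y,z)$,

$$Nv_N\le I(p;Y_N)\le I(p;\xi^N)+I(p;Y_N\mid\xi^N)\le(B+2)NK_N. \tag{8}$$

We shall show that (4) and (5) are each equivalent to

$$\Delta_N:=\sup_{\text{priors}}\big|I(p;\xi^N)-I(p;Y_N)\big|=o(NK_N). \tag{9}$$

For $u\ge-1$ put

$$\varphi(u)=\psi(1+u,1),\qquad \sigma(u)=\sqrt{1+u}-1,\qquad \chi=\varphi-2\sigma^2 .$$

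Then $\sigma^2\le\varphi$, $\ \sigma=u/2-\sigma^2/2$, and $\chi(u)=u^3/12-7u^4/96+O(|u|^5)$ as $u\to0$.

**Lemma 1.** *Let $y\ge0$ take finitely many values and have mean $m>0$. Put $u=y/m-1$ and $\Gamma(y)=mE[\varphi(u)\min(1,|u|)]$. There are absolute constants $C,\varepsilon_0>0$ such that, for all $z\ge0$ and $0<\varepsilon\le\varepsilon_0$,*

$$|\operatorname{Ent}y-2\operatorname{Var}\sqrt y|+m^{-1}(\operatorname{Var}\sqrt y)^2\le C\,\Gamma(y), \tag{10}$$

$$\Gamma(y)\le C\sqrt\varepsilon\,\operatorname{Ent}y+2E\ell_\varepsilon(y,z). \tag{11}$$

*Proof.* By homogeneity take $m=1$. Let $g=E\sigma(u)^2/2=-E\sigma(u)\in[0,1]$. Then

$$\operatorname{Var}\sqrt y=2g-g^2,\qquad \operatorname{Ent}y-2\operatorname{Var}\sqrt y=E\chi(u)+2g^2.$$

We have $|\chi(u)|\le C\varphi(u)\min(1,|u|)$. Splitting $g$ at $u=1$ gives $g^2\le E[\sigma^4/4;\,u\le1]+E[\sigma^2;\,u>1]\le C\Gamma(y)$. This proves (10).

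Next, $E\ell_\varepsilon(y,z)\ge\operatorname{Ent}y+\psi(1,z)-\varepsilon$, which gives (11) if $\psi(1,z)\ge\varepsilon$. Otherwise $|\ln z|\le C\sqrt\varepsilon$, and

$$\psi(y,z)-\varepsilon y\ge\varphi(u)-u\ln z-\varepsilon y\ge\varphi(u)-C\sqrt\varepsilon\,|u|-\varepsilon .$$

Since $\varphi(u)\ge c\min(u^2,|u|)$, the right side is at least $\varphi(u)/2$ for $|u|\ge C_1\sqrt\varepsilon$, provided $C_1$ is large and $\varepsilon_0$ is small. The remaining values of $u$ contribute at most $C_1\sqrt\varepsilon\operatorname{Ent}y$ to $\Gamma(y)$. ∎

*Proof of Theorem 1a.* Put $\gamma_n=\inf_{\varepsilon\le\varepsilon_0}\big(C\sqrt\varepsilon K_n+2L_n(\varepsilon)\big)$. This sequence is nonincreasing, and $\gamma_n=o(K_n)$ by (4). Apply (11) to posterior distributions, with $z=q(x;\xi^n)$ and the convention $\Gamma(0)=0$. We obtain

$$E\int\Gamma(p(x)\mid F)\,d\mu\le\gamma_n\quad\text{whenever the data }F\text{ include }\xi^n. \tag{12}$$

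Let $\nu_s$ be an independent, observed Poisson variable with mean $s$, and let $F_s=(\xi^{\nu_s},Y_{N-s})$. Differentiate the series $\sum_nP\{\nu_s=n\}\,I(p;\xi^n,Y_{N-s})$ term by term. This is allowed because the informations and their continuous time derivatives are uniformly bounded. By (7),

$$\frac d{ds}I(p;F_s)=E\int\big[\operatorname{Ent}(p\mid F_s)-2\operatorname{Var}(\sqrt p\mid F_s)\big]d\mu .$$

By (10) and (12), the absolute value of this derivative is at most $CE\gamma_{\nu_s}$. The weights $\int_0^NP\{\nu_s=n\}\,ds$ are at most $1$ and sum to $N$. Therefore

$$|I(p;\xi^{\nu_N})-I(p;Y_N)|\le C\sum_{n<N}\gamma_n=o(T_N).$$

By concavity in $n$, $|I(p;\xi^n)-I(p;\xi^N)|\le|n-N|\,T_N/N$. Replacing $\nu_N$ by $N$ thus costs at most $T_N/\sqrt N$, and (9) follows.

For $n=\lfloor(1+\eta)N\rfloor$, formula (7) gives

$$(n-N)b_n\le I(p;\xi^n)-I(p;\xi^N)\le(n-N)v_N+\Delta_n+\Delta_N .$$

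The same bound holds with $b$ and $v$ exchanged. Taking suprema over priors on $S$ proves (5).

Now let $S$ be convex, $0<\eta<1/6$ and $\lambda=1-3\eta$. For a prior on $S$ put

$$m=E[p\mid\xi^{\eta N}],\qquad p'=(1-\lambda)m+\lambda p\in S.$$

Given $\xi^{\eta N}$, a sample of size $N$ from $p'$ can be made from draws from $m$ and $\nu$ further observations from $p$, where $\nu$ is binomial with parameters $(N,\lambda)$. Hence

$$K_N(S)\ge P\{\nu\le(1-2\eta)N\}\;E\int\operatorname{Ent}(p'\mid\xi^{(1-\eta)N})\,d\mu, \tag{13}$$

and the probability tends to $1$.

At a fixed point $x$ let $\Phi(z)=z\ln z$ and $\Psi(z)=\psi(z,m/2)\mathbf 1\{z<m/2\}$. Comparing second derivatives shows that

$$(2-\lambda)\lambda^{-2}\,\Phi\big((1-\lambda)m+\lambda z\big)+\Psi(z)-\Phi(z)$$

is convex in $z$. Jensen's inequality, conditionally on $\xi^{(1-\eta)N}$, therefore gives

$$\operatorname{Ent}p\le(2-\lambda)\lambda^{-2}\operatorname{Ent}p'+E\Psi(p).$$

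Moreover $\Psi(z)\le2\psi(z,m)\min(1,|z/m-1|)$. From (12) and (13),

$$K_{(1-\eta)N}(S)\le\big(1+C\eta+o(1)\big)K_N(S)+2\gamma_{\eta N}.$$

Since $\eta$ is arbitrary, this and (5) give $K_N(S)=V_N(S)+o(K_N)$. ∎

For the converse we first pass from subclasses to priors.

**Lemma 2.** *Suppose that on every finite $S\subset\Pi$ the minimax risk of a second estimation problem exceeds that of a first by at most $\eta K_N$. Let a prior have Bayes risk $b\le CK_N$ in the first problem. Then there is a label $j=j(p)$, with entropy $H(j)\le1+\ln(1+C/\eta)$, such that the Bayes risk of the second problem with $j$ revealed is at most $b+2\eta K_N$.*

*Proof.* Let $\rho(p)$ be the risk function of the Bayes estimate in the first problem, and put $j=\lfloor\rho(p)/(\eta K_N)\rfloor$. Then $Ej\le C/\eta$, which bounds the entropy. On the set $\{j=i\}$ the first minimax risk is at most $(i+1)\eta K_N$, so the second is at most $(i+2)\eta K_N$. Average over $i$. ∎

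**Lemma 3.** *For every prior with mean $m$, every $\varepsilon>0$ and all integers $1\le t\le k$,*

$$E\int\ell_\varepsilon(p,m)\,d\mu\le C_\varepsilon\Big(\frac{\Delta_t}t+b_0-b_k+\frac tk\,b_0\Big), \tag{14}$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* We contract the prior towards $m$ in two ratios and combine the results so that the cubic terms cancel. Work on $\{m>0\}$ and write $\langle f\rangle=E\int fm\,d\mu$. Put $u=p/m-1$ and $w=\lambda u$, where the absolute constant $\lambda\in(0,1/2)$ is chosen below. By convexity, $m(1+w/2)$ and $m(1+w)$ belong to $\Pi$. Let $D=b_0-b_k$. Then $I(\xi^i;\xi_{i+1})=b_0-b_i\le D$ for $i\le k$.

A sample $\zeta_1,\zeta_2,\dots$ from $m(1+w/2)$ is obtained by independently replacing each $\xi_i$, with probability $1-\lambda/2$, by a draw from $m$. By data processing, $I(\zeta^i;\zeta_{i+1})\le D$ for $i\le k$. Hence $I(p;\zeta^t)\ge t\big(\langle\varphi(w/2)\rangle-D\big)$. By (7), the white noise information for the same prior is at most $2t\langle\sigma(w/2)^2\rangle$. Thus

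$$\langle\chi(w/2)\rangle\le\Delta_t/t+D. \tag{15}$$

Let $Y$ be the white noise observation at time $t$ for the density $m(1+w)$, and let a bar denote conditional expectation given $Y$. Write $\sigma=\sigma(w)$. By (7) and monotonicity, $I(p;Y)\ge2t\langle\sigma^2-\bar\sigma^2\rangle$. A sample of size $t$ from this density carries information at most $t\langle\varphi(w)\rangle$. Thus

$$-\langle\chi(w)\rangle\le\Delta_t/t+2\langle\bar\sigma^2\rangle. \tag{16}$$

With $\kappa(w)=8\chi(w/2)-\chi(w)$, inequalities (15) and (16) give

$$\langle\kappa(w)\rangle\le9\Delta_t/t+8D+2\langle\bar\sigma^2\rangle. \tag{17}$$

We have $\chi''(w)=wf(w)$, where $f(w)=(1+w)^{-3/2}(1+\sqrt{1+w})^{-1}$ is strictly decreasing. So $\kappa''(w)=w[f(w/2)-f(w)]>0$ for $w\ne0$. As $\kappa(0)=\kappa'(0)=0$, the function $\kappa$ is positive away from zero. Also

$$\kappa(w)\sim\tfrac{7}{192}w^4\quad(w\to0),\qquad \kappa(w)\sim3w\ln w\quad(w\to\infty). \tag{18}$$

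It remains to bound $\bar\sigma^2$. Put $g=E[\sigma^2/2\mid Y]$. Then $\bar\sigma=\bar w/2-g\ge\sigma(\bar w)-g$. We also have $\bar\sigma\ge-\lambda$ and, by Jensen's inequality, $\bar\sigma\le\sigma(\bar w)$. Consequently

$$|\bar\sigma|\le|\sigma(\bar w)|+\min(g,\lambda).$$

The function $\min(\cdot,\lambda)^2$ is $2\lambda$-Lipschitz on $[0,\infty)$. So for any $\delta\ge\lambda$,

$$\min(g,\lambda)^2\le E\big[\tfrac14\sigma^4\mathbf 1\{w\le\delta\}+\lambda\sigma^2\mathbf 1\{w>\delta\}\,\big|\,Y\big].$$

Using $(x+y)^2\le13x^2+\frac{13}{12}y^2$, we obtain

$$2\langle\bar\sigma^2\rangle\le26\langle\sigma(\bar w)^2\rangle+\big\langle\tfrac{13}{24}\sigma^4\mathbf 1\{w\le\delta\}+\tfrac{13}6\lambda\sigma^2\mathbf 1\{w>\delta\}\big\rangle .$$

By (18), $\frac{13}{24}\sigma^4/\kappa\to\frac{13}{14}$ as $w\to0$. Fix $\delta<1/2$ so that this ratio is at most $\frac{27}{28}$ for $|w|\le\delta$. Then fix $\lambda\le\delta$ so that $\frac{13}6\lambda\sigma^2\le\frac{27}{28}\kappa$ for $w>\delta$. Since $w\ge-\lambda$, and $\langle\kappa(w)\rangle$ is finite for a finite prior, (17) becomes

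$$\tfrac1{28}\langle\kappa(w)\rangle\le9\Delta_t/t+8D+26\langle\sigma(\bar w)^2\rangle. \tag{19}$$

Now $\langle\sigma(\bar w)^2\rangle\le\langle\varphi(\bar u)\rangle=I(Y;\xi_1)$. For every $i$,

$$I(Y;\xi_1)=I(Y;\xi_{i+1})\le I(\xi^i;\xi_{i+1})+I(Y;\xi_{i+1}\mid\xi^i).$$

Averaging over $0\le i<k$ gives

$$I(Y;\xi_1)\le D+I(Y;\xi^k)/k\le D+I(p;Y)/k\le D+2tb_0/k .$$

Finally, $\ell_\varepsilon(1+u,1)$ is continuous on $[-1,\infty)$, vanishes near $u=0$, and is $O(u\ln u)$ at infinity. It is therefore at most $C_\varepsilon\kappa(\lambda u)$, and (14) follows from (19). ∎

*Proof of Theorem 1b.* Fix $\eta\in(0,1)$. For any label $j=j(p)$,

$$kb_{n+k}\le I(p;\xi_{n+1},\dots,\xi_{n+k}\mid\xi^n)\le H(j)+k\,b_n^{(j)},$$

where $b_n^{(j)}$ is the Bayes risk with $j$ revealed. By (7), the same inequality holds for $v$. Take $n=\lfloor(1+\eta)N\rfloor$ and $n+k=\lfloor(1+2\eta)N\rfloor$. Lemma 2 applies in both directions by (5) and (8), and $H(j)/k=o(K_N)$ by (6). Thus, for all large $N$ and all priors,

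$$b_{(1+2\eta)N}\le v_N+3\eta K_N,\qquad v_{(1+2\eta)N}\le b_N+3\eta K_N .$$

Sum these inequalities over the sample sizes below $N$, and use (7) and monotonicity. Each of $I(p;\xi^N)$ and $I(p;Y_N)$, divided by $1+2\eta$, is then at most the other plus $3\eta T_N+O_\eta(1)$. By (6) and (8), and since $\eta$ is arbitrary, (9) holds.

It remains to derive (4) from (9). Fix an integer $J$ and put $k=\lfloor N/(2J)\rfloor$, $t=\lfloor k/J\rfloor$. For any prior, one of the numbers $n=\lfloor N/2\rfloor+ik$, $0\le i<J$, satisfies $b_n-b_{n+k}\le K_{N/2}/J$. Apply Lemma 3 to the posterior given $\xi^n$, and average. The estimate $E[p\mid\xi^n]$ then has mean $\ell_\varepsilon$-loss at most

$$C_\varepsilon\big(\Delta_t/t+2K_{N/2}/J\big).$$

By the minimax theorem this also bounds $L_N(\varepsilon)$. Divide by $K_N$, let $N\to\infty$, and then let $J\to\infty$. ∎

**Corollary 1.** *Under (3) and (4),*

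$$K_N\le(1+o(1))\min_n\Big(2d_n^2+\frac n{2N}\Big),$$

*where $d_n$ is the Kolmogorov width of $\{\sqrt p:p\in\Pi\}$ in $L_2(\mu)$.*

To see this, bound $V_N(\Pi)$ by projecting $Y_N/(2N)$ onto a nearly extremal subspace.

**Corollary 2.** *Let $p_0$ be the standard normal density on $\mathbb R^d$, and let $0<\alpha\le1$. Let $\Pi$ consist of all densities $p_0e^f$ with $|f(x)-f(y)|\le|x-y|^\alpha$. Then $K_N\asymp N^{-2\alpha/(2\alpha+d)}$ and $K_N/V_N(\Pi)\to1$.*

The ratios of these densities are unbounded, so no weight satisfies the conditions of ⁽¹⁾.

*Proof.* The class is defined by linear inequalities for $p/p_0$, so it is convex. Normalization gives $|f(x)|\le C+|x|$, so $K_0<\infty$.

Subdivide the unit lattice cubes $Q_z$ with $|z|\le\ln N$, and treat the rest of the space as one outer cell. Suppose there are $k$ cells in all, with counts $N_i$. Let $\tilde p$ and $q$ be proportional to $p_0$ on each cell, with the true cell masses and the masses $(N_i+1)/(N+k)$ respectively. On each cell,

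$$\int\psi(p,q)=\int\psi(p,\tilde p)+\int\psi(\tilde p,q).$$

For a cell of probability $\pi_i$ we have $E(N_i+1)^{-1}\le((N+1)\pi_i)^{-1}$. Jensen's inequality then gives $E\int\psi(\tilde p,q)\le k/N$. On the outer cell, $\int\psi(p,\tilde p)\le\int\psi(p,p_0)=O(1/N)$.

First use cells of side comparable to $\min(1,he^{|z|})$ in $Q_z$. The mass of $Q_z$ is at most $Ce^{-|z|^2/4}$, so

$$K_N\le C\big(h^{2\alpha}+(h^{-d}+\ln^dN)/N\big).$$

This gives the upper bound on the rate. Assouad's construction with bumps in one cube (see ⁽¹⁶⁾) gives the matching lower bound, both for $K_N$ and for the squared $L_2$ risk. So (3) holds.

Next use cells of a small fixed side. If $|\ln(y/y')|\le\delta\le1$, then $\psi(y,z)\le C(\psi(y',z)+\delta^2y)$. Hence $\ell_\varepsilon(p,q)\le C\psi(\tilde p,q)$ on the inner cells once the side is small enough. Thus $L_N(\varepsilon)=O(N^{-1}\ln^dN)$, and (4) holds. ∎

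**Corollary 3.** *For the class of all densities on $[0,1]$ with Lipschitz constant at most $10$, we have $K_N\asymp N^{-1/2}$, and (5) fails for some $\eta>0$.*

*Proof.* Apply the preceding estimate with $p_0=1$ and cells of length $h$. Since $\psi(p,\tilde p)\le(p-\tilde p)^2/\tilde p$, we get $K_N\le20h+1/(Nh)$.

For a lower bound, divide $[0,1/2]$ into $\lceil\sqrt N\rceil$ pairs of equal intervals. In each pair, independently, put a tent of slope $1$ on a randomly chosen interval and zero on the other. Place the remaining mass in a fixed linear piece on $[1/2,1]$. With probability at least $1/2$ a given pair contains no observation, and its two configurations are then equally likely. For $\varepsilon=1/10$ we have $\ell_\varepsilon(y,z)+\ell_\varepsilon(0,z)\ge cy$ for all $z$. Each tent has mass of order $1/N$, so $K_N\ge L_N(1/10)\ge cN^{-1/2}$. Thus (3) holds and (4) fails, and Theorem 1b applies. ∎

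We now turn to the loss $\int(q-p)^2r\,d\mu$ of ⁽¹⁾, with a positive weight $r$. Let $R_N(S)$ and $W_t(S)$ be its minimax risks on $S$ for the observations $\xi^N$ and $Y_t$, and put $R_N=R_N(\Pi)$. Chentsov's conditions are that, for all $p\in\Pi$,

$$p(x)r(x)\le A, \tag{20a}$$

$$p(x)r(x)\ge a>0. \tag{20b}$$

Replacing $\mu$ by $\mu/r$ and $p$ by $pr$ changes none of the risks, so in the proofs we take $r=1$. Condition (20a) gives $R_N\le2AK_N$, because $\psi(y,z)\ge(y-z)^2/(2A)$ for $y,z\in[0,A]$. Similarly, (20b) gives $R_N\ge2aK_N$.

Under both conditions, (3) may be checked on $R_N$, and estimates may be truncated to $[a,A]$. Condition (4) is then equivalent to

$$\inf_q\sup_{p\in\Pi}E\int_{\{|q-p|>\varepsilon p\}}p\,d\mu=o(R_N)\quad\text{for every }\varepsilon>0. \tag{21}$$

In words, the set on which a gross error is made must have probability of smaller order than the risk.

**Theorem 2a.** *If (3), (4) and (20a) hold, then for every $\eta>0$, uniformly over $S\subset\Pi$,*

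$$R_{(1+\eta)N}(S)\le W_N(S)+o(K_N),\qquad W_{(1+\eta)N}(S)\le R_N(S)+o(K_N). \tag{22}$$

*Uniformly over convex $S\subset\Pi$ we have $R_N(S)=W_N(S)+o(K_N)$. If also $K_N=O(R_N)$, as is the case under (20b), then $R_N(\Pi)/W_N(\Pi)\to1$.*

**Theorem 2b.** *Let (3), (20a) and (20b) hold, and suppose that*

$$\lim_{J\to\infty}\limsup_{N\to\infty}R_{JN}/R_N=0. \tag{23}$$

*If (22) holds for every $\eta>0$ uniformly over finite $S\subset\Pi$, then (21) holds.*

Thus, for a convex class with Chentsov's two bounds and $R_N\asymp N^{-\beta}$, $0<\beta<1$, statements (21) and (22) are equivalent.

For both proofs put $M(F)=E\|p-E[p\mid F]\|^2$. Introduce an auxiliary observation $Z_\tau=\tau p+\mathcal B'_\tau$, with independent noise $\mathcal B'$. For any data $F$,

$$I(p;Z_\tau\mid F)=\tfrac12\int_0^\tau M(F,Z_s)\,ds=I(p;Z_\tau)+I(p;F\mid Z_\tau)-I(p;F). \tag{24}$$

*Proof of Theorem 2a.* Let $Z=Z_{\theta N}$, with $\theta>0$ fixed. The posterior given $Z$ is again a finite prior. So the last expression in (24) shows that $|I(p;Z\mid\xi^N)-I(p;Z\mid Y_N)|\le2\Delta_N$. The middle expression and (9) then give

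$$M(\xi^N,Z)\le M(Y_N)+o(K_N),\qquad M(Y_N,Z)\le M(\xi^N)+o(K_N). \tag{25}$$

Also $I(p;Z\mid\xi^N)\le A\theta NK_N$. We now dispense with $Z$ at the cost of a longer observation.

For $N\le n<N+k$,

$$I(Z;\xi_{n+1}\mid\xi^n)=E\int\psi\big(E[p\mid\xi^n,Z],E[p\mid\xi^n]\big)d\mu\ge\frac{M(\xi^{N+k})-M(\xi^N,Z)}{2A}.$$

The left sides sum to at most $I(p;Z\mid\xi^N)$. With $k=\lfloor\eta N\rfloor$ we obtain

$$M(\xi^{(1+\eta)N})\le M(Y_N)+\big(2A^2\theta/\eta+o(1)\big)K_N. \tag{26}$$

For the other direction put

$$U=(Z,\xi^{\theta N}),\qquad s_t=E[\sqrt p\mid Y_t],\qquad s_t'=E[\sqrt p\mid Y_t,U].$$

By (7), the derivative of $I(p;U\mid Y_t)$ in $t$ is $-2E\|s_t'-s_t\|^2$. So for some $t\in[N,(1+\eta)N]$,

$$2\eta N\,E\|s_t'-s_t\|^2\le I(p;U\mid Y_N)\le A\theta NK_N+2\Delta_N+T_{\theta N}. \tag{27}$$

Use $s_t^2$ as an estimate of $p$. We have $E[p\mid Y_t,U]=(s_t')^2+\operatorname{Var}(\sqrt p\mid Y_t,U)$. Orthogonality, together with (10) and (12), gives

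$$M(Y_{(1+\eta)N})\le E\|s_t^2-p\|^2\le M(Y_N,Z)+8A\,E\|s_t'-s_t\|^2+CA\gamma_{\theta N}. \tag{28}$$

In (25)–(28) let $N\to\infty$ and then $\theta\to0$, using (6). Taking suprema over priors on $S$ proves (22).

For convex $S$, repeat the argument for (13) with variance in place of $\operatorname{Ent}$. Since $\operatorname{Var}p'=\lambda^2\operatorname{Var}p$, it gives $R_{(1-\eta)N}(S)\le(1+C\eta+o(1))R_N(S)$. This removes $\eta$ from (22). ∎

*Proof of Theorem 2b.* Fix an integer $J$ and a number $\eta\in(0,1)$ with $J/\eta$ an integer. Put $h=\eta N$ and $Z=Z_{JN}$. Let $(F,F')$ be either $(\xi^N,Y_{(1+\eta)N})$ or $(Y_N,\xi^{(1+\eta)N})$. By (8) and (20a), $M(F)\le CK_N$ for every prior.

Apply Lemma 2 to the posterior given $Z_{ih}$. Revealing the label reduces the information in the next increment of the process $Z_\tau$ by at most $H(j)$. Hence, for large $N$,

$$I(p;Z_{(i+1)h}\mid F',Z_{ih})\le C_\eta+\tfrac h2\big[M(F,Z_{ih})+2\eta K_N\big].$$

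For $i\ge1$ we have $\frac h2M(F,Z_{ih})\le I(p;Z_{ih}\mid F,Z_{(i-1)h})$. Summing over $0\le i<J/\eta$ gives

$$I(p;Z\mid F')\le I(p;Z\mid F)+CJ\eta NK_N+O_{J,\eta}(1).$$

By (24), it follows that

$$I(p;F)\le I(p;F')+I(p;F\mid Z)+CJ\eta NK_N+O_{J,\eta}(1). \tag{29}$$

By (7) and (20b), $I(p;F\mid Z)\le NM(Z)/(2a)$ for either choice of $F$. With $\tau=JN$,

$$\tfrac\tau2M(Z)\le I(p;Z)\le I(p;\xi^\tau)+\tfrac\tau2M(\xi^\tau)\le(B+A)\tau K_\tau .$$

Thus $I(p;F\mid Z)\le CNK_{JN}$. By (7) and (8), shortening $F'$ from size $(1+\eta)N$ to size $N$ changes its information by at most $C\eta NK_N$. The two cases of (29) now give

$$\limsup_{N\to\infty}\frac{\Delta_N}{NK_N}\le CJ\eta+C\limsup_{N\to\infty}\frac{K_{JN}}{K_N}.$$

Let $\eta\to0$ and then $J\to\infty$. By (23) we obtain (9). The last part of the proof of Theorem 1b gives (4), and hence (21). ∎

**Corollary 4.** *Let $r=1$. Then $R_N(\Pi)/W_N(\Pi)\to1$ for the classes of Corollary 2. The same holds for every convex class on $[0,1]$ of uniformly bounded variation that satisfies (3), (20a) and (20b).*

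The second case includes the monotone densities with values in $[a,A]$, $0<a<1<A$, for which $R_N\asymp N^{-2/3}$ (see ⁽⁴,¹⁷⁾).

*Proof.* The densities of Corollary 2 are uniformly bounded, and the other hypotheses of Theorem 2a were checked in its proof.

In the second case take the histogram with $\lceil N/\ln^2N\rceil$ equal cells, and let $0<\varepsilon\le1$. By Bernstein's inequality, all cell frequencies have relative error at most $\varepsilon/3$, except with probability $O(1/N)$. The density oscillates by more than $a\varepsilon/3$ on only $O_\varepsilon(1)$ cells. So the left side of (21) is $O(N^{-1}\ln^2N)$, which is $o(R_N)$ by (6). ∎

The bounds (20a) and (20b) do not by themselves imply (21). Let $h_j$ equal $+1$ and $-1$ on the two halves of $(1/(j+1),1/j]$, and let $\Pi=\{1+\sum\theta_jh_j:|\theta_j|\le1/2\}$. The projection estimate gives $R_N=O(N^{-1/2})$. Take independent signs $\theta_j=\pm1/2$. Each interval with $j>\sqrt N$ is empty with probability bounded away from zero, and its sign is then unknown. Hence $R_N$, and the left side of (21) for $\varepsilon=1/4$, both have order $N^{-1/2}$. By Theorem 2b, (22) fails for this class.

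We close with the limits of these results. The necessity statements concern all finite subclasses together; we do not claim that agreement of the two risks on $\Pi$ alone forces (4). Condition (3) excludes rates of order $N^{-1+o(1)}$. Finally, the optimal estimates come from the minimax theorem and need not be projection estimates, and we do not compute the white noise risks in closed form.
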